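# Diversity Maximization with Outliers in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-Min diversification with outliers asks for $k$ well-separated points among $n$ points of a metric space, avoiding the $z$ points that lie farthest from their nearest neighbors. The fastest known $\frac12$-approximation algorithms take $O((k+z)n)$ time, and the ratio $\frac12$ is optimal unless P = NP. We improve the running time and prove matching lower bounds. Under the same assumptions, our first algorithm deterministically finds all outliers and a $\frac12$-approximate solution in $O((k+b)n+z^2)$ time. Here $b\le z$ counts only the *borderline* outliers, whose nearest neighbor distance exceeds that of some inlier by at most the optimal diversity $l^*$. Our second algorithm is randomized and needs no separation assumption. It takes $O(kn+z^2)$ time and reaches diversity $\min\{l^*/2,\gamma\}$, where $\gamma$ is the gap between the nearest neighbor distances of outliers and inliers. Our third algorithm takes $\tilde O(kn+z^2/w^2)$ time when every inlier has $w$ close neighbors. For $k\ge3$, the first two bounds are optimal and the third is optimal up to logarithmic factors.

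## 1 Introduction

Max-Min diversification takes a set $X$ of $n$ points in a metric space and asks for $k$ of them whose smallest pairwise distance is as large as possible. It is a standard way to summarize a dataset. The furthest-point algorithm GMM gives a $\frac12$-approximation in $O(kn)$ time, and a better ratio is NP-hard to achieve (Ravi, Rosenkrantz, and Tayi 1994).

On noisy data, GMM tends to select the noise. Amagata (2023) therefore introduced the variant in which the $z$ points with the largest nearest neighbor distances are outliers and must not be selected. Assuming that these distances exceed the optimal diversity $l^*$, the algorithm GREEDY of that paper returns a $\frac12$-approximate set of inliers in $O((k+z)n)$ time. Pietracaprina, Pucci, and Zanon (2026) simplified GREEDY and gave coreset and streaming algorithms for doubling metrics. All of these time bounds contain a term $zn$, that is, one scan of the data per outlier. This term dominates whenever there are more outliers than points to be selected.

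**Our Contributions.** We determine when the term $zn$ can be avoided and what must replace it.

- ADAPTIVE (Theorem 1) has the same assumptions and guarantee as GREEDY and runs in $O((k+b)n+z^2)$ time, without knowing $b$. This bound is never worse than $O((k+z)n)$. For constant $k$ and $b$ and $z=\sqrt n$, it is $O(n)$ instead of $O(n^{1.5})$. Its first stage builds a 2-coreset in $O(kn)$ time on every such instance (Corollary 1), where earlier constructions take $O((k+z)n)$ time.
- CERTIFY (Theorem 2) reaches diversity $\min\{l^*/2,\gamma\}$ in $O(kn+z^2)$ time. It is deterministic under the assumptions of GREEDY, and with randomization it needs no separation assumption. A variant handles outliers defined by the $q$-th nearest neighbor (Corollary 2).
- SAMPLE (Theorem 3) runs in $\tilde O(kn+z^2/w^2)$ time if every inlier has $w$ close neighbors. For $w\ge\sqrt n$, this is $\tilde O(kn)$ even when a constant fraction of the points are outliers.
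- We prove matching lower bounds for randomized algorithms and every positive approximation ratio (Theorem 4). They show that $O((k+z)n)$ cannot be improved as a function of $n$, $k$, and $z$ alone, so a parameter such as $b$ is necessary. We also show that CERTIFY needs randomization once the separation assumption is dropped (Theorem 5).

## 2 Preliminary

### 2.1 Problem Definition

The metric $dist$ on $X$ is accessed by queries of cost $O(1)$. We write $dist(x,Y)=\min_{y\in Y}dist(x,y)$, with $dist(x,\varnothing)=\infty$. The smallest distance between two distinct points of $S$ is $div(S)$.

The *score* of $x$ is $\nu(x)=dist(x,X\setminus\{x\})$, and it can be computed in $O(n)$ time. Let $\nu_1\ge\dots\ge\nu_n$ be the sorted scores, and put $\nu_0=\infty$. The integers $k\ge2$ and $z\ge1$ are given, with $k+z\le n$.

**Assumption 1.** *We have $\nu_z>\nu_{z+1}$. The $z$ points of largest score form the set $X_{out}$ of outliers, and the others form the set $X_{in}$ of inliers.*

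This assumption only makes the outliers well defined, and it is in force throughout. The *gap* is $\gamma=\nu_z-\nu_{z+1}$.

**Definition 1 (Max-Min diversification with outliers).** *Find a set $S^*\subseteq X_{in}$ of $k$ points that maximizes $div(S^*)$. The optimal value is denoted by $l^*$.*

**Assumption 2 (Separation).** *We have $\nu_z>l^*$.*

Amagata (2023) assumes $\nu_z>\alpha l^*$ for a constant $\alpha\ge1$, so Assumption 2 is the weakest case of that condition.

**Definition 2 (Borderline outlier).** *An outlier $x$ is borderline if $\nu(x)\le\nu_{z+1}+l^*$. The number of borderline outliers is $b$.*

For example, $b=0$ if $\alpha\ge2$ and every inlier has a neighbor within distance $l^*$.

### 2.2 GMM

GMM$(Y,k)$ starts from any point of $Y$ and repeatedly adds the point of $Y$ farthest from those already chosen, until it has $k$ points.

**Fact 1** (Gonzalez 1985; Ravi, Rosenkrantz, and Tayi 1994). *Let $|Y|\ge k$. Then $S=\mathrm{GMM}(Y,k)$ is computed in $O(k|Y|)$ time, $div(S)$ is at least half the largest diversity of a $k$-subset of $Y$, and $dist(y,S)\le div(S)$ for all $y\in Y$.*

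In particular, if $Y\subseteq X_{in}$, every point of $Y$ is within $l^*$ of $S$. We also use linear-time selection (Blum et al. 1973) and its standard weighted version.

### 2.3 Baseline Algorithm

Computing all scores and running GMM$(X_{in},k)$ gives a $\frac12$-approximation in $O(n^2)$ time. If $n\le4(k+z)$, this is $O(kn+z^2)$. We use the baseline in that case, and assume $n>4(k+z)$ in Sections 3 and 4.

### 2.4 Related Work

**Diversification with outliers.** The closest results are Theorem 1 of Amagata (2023) and the work of Pietracaprina, Pucci, and Zanon (2026). The latter assumes $\nu_z\ge\alpha l^*$ and $\nu_{z+1}\le\beta l^*$, with $\alpha>\max\{1,\beta\}$, and uses this gap to recognize outliers from a small summary of a stream. We use the gap in a similar way, but build the summary without comparing each outlier with the whole dataset.

**Clustering with outliers.** Our filter follows the pattern of successive sampling (Mettu and Plaxton 2004). Chen, Sadeqi Azer, and Zhang (2018) adapted that method to $k$-median and $k$-means with outliers, obtaining a randomized summary of size $O(k\log n+z)$ in $O(\max\{k,\log n\}n)$ time. Our filter replaces sampling with comparisons inside arbitrary groups. The sampling rule in Section 4.2 is due to Ding, Yu, and Wang (2019). In these clustering problems the algorithm chooses which points to discard, whereas here it must avoid a prescribed set.

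**Outlier detection.** Ramaswamy, Rastogi, and Shim (2000) ranked points by their $q$-th nearest neighbor distance and pruned candidates using upper and lower bounds. Bay and Schwabacher (2003) gave an average-case analysis of randomized pruning. Our stopping rule in Section 3.2 is in the style of multi-step nearest neighbor search (Seidl and Kriegel 1998).

**Lower bounds.** Hiding a few short distances is a standard technique (Indyk 1999). Our $\Omega(kn)$ bound adapts the planted-cluster argument known for clustering (Mettu and Plaxton 2004; Bateni et al. 2023).

## 3 Adaptive Deterministic Algorithm

We first reduce $X$ to $O(k+z)$ candidates and estimate their scores. An exact score is then computed only when the estimate is inconclusive.

### 3.1 Summary Construction

**Definition 3 (Summary).** *A summary is a pair $(C,T)$ with $T\subseteq C\subseteq X$, $|T|\ge k$, and $|C|\ge k+z$, such that every point of $X\setminus C$ is within distance $\rho:=div(T)$ of $T$. It is safe if $T$ contains at least $k$ inliers.*

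Given a summary, define the *estimates*
$$e(u)=\begin{cases}\nu(u)&u\in T,\\ dist(u,C\setminus\{u\})&u\in C\setminus T.\end{cases}$$
We always list $C$ as $u_1,u_2,\dots$ in non-increasing order of $e$. The estimates and this order are computed in $O(|T|n+|C|^2)$ time.

**Lemma 1.** *Every summary satisfies the following.*

1. *$\nu(u)\le e(u)\le\nu(u)+\rho$ for $u\in C$.*
2. *$e(u)\le dist(u,v)$ for distinct $u,v\in C$.*
3. *$\nu(x)\le\rho$ for $x\notin C$.*

*Proof.* Only the upper bound in (1), for $u\notin T$, is not immediate. Let $y$ be a nearest neighbor of $u$. If $y\in C$, then $e(u)=\nu(u)$. Otherwise some $v\in T$ has $dist(y,v)\le\rho$. Since $v\ne u$, we get $e(u)\le dist(u,v)\le\nu(u)+\rho$. □

**Algorithm 1: FILTER$(X,k,z)$**

1. Set $U\leftarrow X$.
2. While $|U|>4(k+z)$:
   - Split $U$ arbitrarily into $\lfloor|U|/(4k)\rfloor$ groups, each of size between $4k$ and $8k$.
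   - For each $x\in U$, let $f(x)$ be its distance to the nearest other point of its group.
   - Keep in $U$ only the $\lceil|U|/2\rceil$ points with the largest $f$.
3. Set $T\leftarrow\mathrm{GMM}(X\setminus U,k)$ and $C\leftarrow U\cup T$.

**Lemma 2.** *Under Assumption 2, Algorithm 1 runs in $O(kn)$ time and produces a safe summary with $X_{out}\subseteq U$, $|C|\le5k+4z$, and $\rho\le l^*$.*

*Proof.* Suppose that $X_{out}\subseteq U$ at the start of a round. Within a group, the points with $f>l^*$ are pairwise more than $l^*$ apart, so at most $k-1$ of them are inliers. The number of points of $U$ with $f>l^*$ is therefore at most
$$z+(k-1)\frac{|U|}{4k}<\frac{|U|}{2},$$
and all of them are kept. Every outlier has $f\ge\nu_z>l^*$, so $X_{out}\subseteq U$ holds throughout.

A round costs $O(k|U|)$ and $|U|$ decreases geometrically, so the total time is $O(kn)$. At least one round takes place. At the end we thus have $2(k+z)<|U|\le4(k+z)$ and $|X\setminus U|\ge\lfloor n/2\rfloor\ge k$. As $X\setminus U\subseteq X_{in}$, the remaining claims follow from Fact 1. □

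**Corollary 1.** *Under Assumption 2, the set $C$ computed in $O(kn)$ time by Algorithm 1 is a 2-coreset: it contains $k$ inliers of diversity at least $l^*/2$.*

*Proof.* Let $T'$ be the longest prefix of $T$, in the order of selection, whose pairwise distances are at least $l^*/2$. If $T'=T$, we are done. Otherwise, by the rule of GMM, every point of $X\setminus U$ is at distance less than $l^*/2$ from $T'$.

Extend $T'$ to a maximal subset $S$ of $T'\cup(U\cap X_{in})$ with pairwise distances at least $l^*/2$. Every inlier is then at distance less than $l^*/2$ from $S$. Hence the $k$ points of $S^*$ have distinct nearest points in $S$, and $|S|\ge k$. □

### 3.2 Identifying the Outliers

For $0\le j\le z$, let $W_j=\{u_{j+1},\dots,u_{z+k}\}$, and let $\theta_j$ be the $k$-th smallest score in $W_j$.

**Algorithm 2: ADAPTIVE$(X,k,z)$**

1. Run FILTER, compute the estimates, and sort $C$.
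2. Set $j\leftarrow z$ and compute the scores of $W_z$.
3. While $j>0$ and $e(u_j)-\rho\le\theta_j$: compute $\nu(u_j)$ and set $j\leftarrow j-1$.
4. Let $K$ be the $k$ points of smallest score in $W_j$, and let $Z=W_0\setminus K$.
5. Return GMM$(X\setminus Z,k)$.

**Theorem 1.** *Under Assumption 2, Algorithm 2 runs in $O((k+b)n+z^2)$ time, finds $Z=X_{out}$, and returns $k$ inliers of diversity at least $l^*/2$.*

*Proof.* By Lemma 1(2), at most $k-1$ inliers of $C$ have $e>l^*$. Every outlier lies in $C$ and has $e>l^*$. So $W_0$ consists of all $z$ outliers and exactly $k$ inliers, and the latter are its $k$ points of smallest score.

When the loop stops, either $j=0$ or every $i\le j$ satisfies
$$\nu(u_i)\ge e(u_i)-\rho\ge e(u_j)-\rho>\theta_j.$$
In both cases $K$ consists of the $k$ points of smallest score in $W_0$. Hence $Z=X_{out}$, and Fact 1 gives the approximation ratio.

To bound the number of iterations, let $j^*$ be the number of points of $C$ with $e>\nu_{z+1}+l^*$. Every outlier that is not borderline is such a point. No inlier is, because inliers have $e\le\nu_{z+1}+\rho$ and $\rho\le l^*$. Thus $z-b\le j^*\le z$, and $W_{j^*}$ contains all $k$ inliers of $W_0$. If the loop reaches $j=j^*>0$, then $\theta_j\le\nu_{z+1}<e(u_j)-\rho$, and it stops. There are therefore at most $b$ iterations, each costing $O(n)$. The other steps cost $O(kn+(k+z)^2)=O(kn+z^2)$. □

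**Remark 1.** Since $X_{out}$ is found exactly, step 5 can be replaced by any algorithm designed for clean data.

## 4 Budgeted Algorithm without Separation

We now allow only $O(k+t)$ exact scores beyond those of the summary, for a budget $t\in\{0,\dots,z\}$. If $\rho$ is large, $T$ already contains a good solution. If $\rho$ is small, the estimates are accurate. The algorithm need not decide which case holds: it builds candidates for both and discards those that might contain an outlier.

### 4.1 Selection from a Safe Summary

**Algorithm 3: CERTIFY$(C,T,t)$**

1. Compute the estimates and sort $C$. Let $S_0$ be the $k$ points of smallest score in $T$.
2. Let $A=\{u_1,\dots,u_{z-t}\}$ and $W=\{u_{z-t+1},\dots,u_{z+k}\}$. Compute the scores of $W$.
3. Let $S_1$ be the $k$ points of smallest score in $W$. Let $Z=(A\cup W)\setminus S_1$ and $S_2=\mathrm{GMM}(X\setminus Z,k)$.
4. Let $\lambda$ be the minimum of the values $e(u)-\rho$ for $u\in A$ and $\nu(u)$ for $u\in W\setminus S_1$. For $i=1,2$, call $S_i$ *certified* if all its points have score at most $\lambda$.
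5. Return the most diverse set among $S_0$ and the certified sets.

**Lemma 3.** *Given a safe summary, Algorithm 3 runs in $O((|T|+t)n+|C|^2)$ time and returns $k$ inliers of diversity at least*
$$\mu_t:=\min\{l^*/2,\ \nu_z,\ \nu_{z-t}-\nu_{z+1}\}.$$

*Proof.* Exact scores are needed only for $T$, $W$, and $S_2$, which gives the time bound.

Safety implies $S_0\subseteq X_{in}$. A point $x$ of a certified set lies outside $Z$, and all $z$ points of $Z$ have score at least $\lambda\ge\nu(x)$ by Lemma 1(1). So $x$ is an inlier, and the output contains no outlier.

If $\rho\ge\mu_t$, then $div(S_0)\ge\rho\ge\mu_t$. Assume now that $\rho<\mu_t$. Then $\rho<\nu_z$, so $X_{out}\subseteq C$ by Lemma 1(3). Consequently at least $z-t$ points of $C$ have $e\ge\nu_{z-t}$, and every $u\in A$ satisfies
$$\nu(u)\ge e(u)-\rho\ge\nu_{z-t}-\rho>\nu_{z+1}.\tag{1}$$
Thus $A\subseteq X_{out}$. At most $t$ of the $k+t$ points of $W$ are outliers, so $S_1\subseteq X_{in}$. By Equation (1) and the choice of $S_1$, this set is certified.

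If $e(u_{z+k})\ge\nu_z$, Lemma 1(2) gives $div(S_1)\ge\nu_z\ge\mu_t$. Otherwise every outlier precedes $u_{z+k}$ in the order, so $Z=X_{out}$. Then $\lambda>\nu_{z+1}$ by Equation (1), and $S_2$ is certified. Fact 1 gives $div(S_2)\ge l^*/2\ge\mu_t$. □

### 4.2 Randomized Summary Construction

Fix $\delta\in(0,\frac12]$ and let $h=4k+\lceil8\ln(1/\delta)\rceil$. We apply the sampling rule of Ding, Yu, and Wang (2019). Start with $T=\varnothing$. In each of $h$ rounds, find the $2z$ points of $X\setminus T$ farthest from $T$, and add one of them to $T$ uniformly at random. Finally, let $C$ consist of $T$ and the $2z$ points farthest from it.

**Lemma 4.** *If $n>h+2z$, this procedure takes $O(hn)$ time and produces a summary, which is safe with probability at least $1-\delta$.*

*Proof.* Each round costs $O(n)$ if the distances to $T$ are maintained.

Suppose that some $x\notin C$ has $dist(x,T)>\rho$. Then all $2z$ points of $C\setminus T$ are farther than $\rho$ from the final $T$, and hence from every earlier $T$. Each selected point was therefore farther than $\rho$ from its predecessors. This contradicts $div(T)=\rho$, so $(C,T)$ is a summary.

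Conditioned on the past, each round selects an inlier with probability at least $\frac12$. The number of inliers in $T$ thus stochastically dominates a binomial variable with parameters $h$ and $\frac12$. By Hoeffding's inequality, it is below $h/4$ with probability at most $\exp(-h/8)\le\delta$. Finally, $h/4\ge k$. □

### 4.3 Putting It All Together

**Theorem 2.** *For every $t\in\{0,\dots,z\}$, there is an algorithm that runs in $O((k+t+\log\frac1\delta)n+z^2)$ time and, with probability at least $1-\delta$, returns $k$ inliers of diversity at least $\mu_t$. In particular, $t=0$ gives diversity at least $\min\{l^*/2,\gamma\}$. Under Assumption 2, the same guarantee is achieved deterministically in $O((k+t)n+z^2)$ time.*

*Proof.* If $n\le h+2z$, the baseline takes $O(n^2)=O(hn+z^2)$ time. Otherwise combine Lemmas 3 and 4, noting that $|C|^2=(h+2z)^2=O(hn+z^2)$. Under Assumption 2, use Lemma 2 in place of Lemma 4. □

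**Remark 2.** In the model of Pietracaprina, Pucci, and Zanon (2026), this gives a deterministic $\min\{\frac12,\alpha-\beta\}$-approximation in $O(kn+z^2)$ time, in any metric and without knowledge of $\alpha$ or $\beta$.

The method also covers outliers that occur in small groups.

**Corollary 2.** *Let $1\le q<n$. Redefine $\nu(x)$ as the distance from $x$ to its $q$-th nearest other point, and read Assumption 1, $l^*$, and $\gamma$ accordingly. In $O((k+\log\frac1\delta)n+z^2)$ time, one can find, with probability at least $1-\delta$, $k$ inliers of diversity at least $\frac12\min\{l^*,\gamma\}$.*

*Proof.* A score still costs $O(n)$ time, and Lemma 4 uses only $|X_{out}|=z$. As before, we may assume that $n>h+2z$ and that the summary is safe. Define $S_0$ as in Algorithm 3.

Let $\pi$ fix each point of $C$ and map every other point to its nearest point in $T$. The score $\nu(x)$ is the $(q+1)$-th smallest element of the multiset $\{dist(x,y):y\in X\}$. For $x\in C\setminus T$, let $e(x)$ be the $(q+1)$-th smallest element of $\{dist(x,\pi(y)):y\in X\}$, found by weighted selection in $O(|C|)$ time. For all other $x\in X$, let $e(x)=\nu(\pi(x))$, which needs only the scores of $T$. In both cases each element of the multiset changes by at most $\rho$, so $|e(x)-\nu(x)|\le\rho$.

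Let $Z$ be the $z$ points of $X$ with the largest $e$, and let $S_2=\mathrm{GMM}(X\setminus Z,k)$. Certify $S_2$ if all its scores are at most $\lambda=\min_{u\in Z}e(u)-\rho$. As in Lemma 3, a certified set contains no outlier. Return $S_2$ if it is certified and more diverse than $S_0$, and return $S_0$ otherwise.

If $\rho\ge\gamma/2$, then $div(S_0)\ge\gamma/2$. Otherwise $Z=X_{out}$ and $\lambda\ge\nu_z-2\rho>\nu_{z+1}$, so $S_2$ is certified and has diversity at least $l^*/2$. □

## 5 Sampling Algorithm for Dense Inliers

We return to the nearest neighbor score. The term $z^2$ pays for finding very small groups of inliers hidden among the outliers. It shrinks when there are no such groups.

**Assumption 3 (Density).** *An integer $w\ge1$ is given. For some unknown $r$ with $\nu_z>r+2l^*$, every inlier has at least $w$ other points within distance $r$.*

This implies Assumption 2 and $b=0$.

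**Algorithm 4: SAMPLE$(X,k,z,w,\delta)$**

1. If $n>4(k+z)$, obtain $U$ and $T$ from FILTER. Otherwise set $U=X$ and $T=\varnothing$. Let $m=|U|$.
2. Draw a uniformly random subset $R\subseteq U$ of size $s=\min\{m,\lceil\frac mw\ln\frac m\delta\rceil\}$.
3. For $y\in R$, compute $a(y)=dist(y,(R\cup T)\setminus\{y\})$. List $R$ as $y_1,\dots,y_s$ in non-decreasing order of $a$.
4. For $0\le i\le s$, define $P_i=T\cup\{y_1,\dots,y_i\}$ and $T_i=\mathrm{GMM}(P_i,k)$, with $T_i=P_i$ if $|P_i|<k$. Let $\rho_i=\max_{y\in P_i}dist(y,T_i)$, or $0$ if $P_i$ is empty. These are computed only when needed.
5. Say that $i\in\{1,\dots,s\}$ *passes* if at most $z$ points $u\in U$ have $dist(u,T_i)>a(y_i)+\rho_i$. By convention, $0$ fails, $s+1$ passes, and $T_{s+1}=\varnothing$. By bisection, find $j$ such that $j$ fails and $j+1$ passes.
6. For $u\in U\setminus R$, set $a(u)=dist(u,T_j\cup T_{j+1})$. Let $Z$ be the $z$ points of $U$ with the largest $a$, and return GMM$(X\setminus Z,k)$.

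The bisection keeps a failing left endpoint and a passing right endpoint, so it does not require monotonicity.

**Theorem 3.** *Under Assumption 3, with probability at least $1-\delta$, one can find $X_{out}$ and $k$ inliers of diversity at least $l^*/2$ in time*
$$O\!\left(kn+kz\log z+\frac{z^2}{w^2}\log^2\frac z\delta\right).$$

*Proof.* If $z\le k$, Theorem 1 gives $O(kn)$ time. Otherwise run Algorithm 4, where $m\le8z$. Step 3 costs $O(s^2+sk)$, and the bisection makes $O(\log z)$ tests of cost $O(kz)$ each. The rest costs $O(kn)$. It remains to prove that $Z=X_{out}$.

For each inlier $u\in U$, fix $w$ other points within distance $r$. They are inliers, because $r<\nu_z$. If one of them lies outside $U$, then $dist(u,T)\le r+l^*$ by Lemma 2. Otherwise $R$ misses all of them with probability at most $\delta/m$: this probability is zero if $s=m$, and is always at most $(1-w/m)^s$. By the union bound, the following holds with probability at least $1-\delta$:

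> Every inlier $u\in U$ is within $r+l^*$ of an inlier in $(R\cup T)\setminus\{u\}$.

Assume this event. The inliers of $R$ have $a\le r+l^*$, and its outliers have $a\ge\nu_z$. So the inliers of $R$ are $y_1,\dots,y_{j^*}$ for some $j^*\ge0$, and every inlier of $U$ is within $r+l^*$ of $P_{j^*}$. For $i\le j^*$, we have $P_i\subseteq X_{in}$ and hence $\rho_i\le l^*$.

If $j^*<i\le s$, every inlier $u\in U$ satisfies
$$dist(u,T_i)\le r+l^*+\rho_i<a(y_i)+\rho_i,$$
so $i$ passes. Therefore $j\le j^*$, and there are two cases.

- If $j=j^*$, every inlier of $U$ is within $r+l^*+\rho_j\le r+2l^*$ of $T_j$.
- If $j<j^*$, then $i=j+1$ passes, $T_i\subseteq X_{in}$, and $a(y_i)+\rho_i\le r+2l^*<\nu_z$. The $z$ outliers use up all the exceptions allowed by the test. So every inlier of $U$ is within $r+2l^*$ of $T_{j+1}$.

After step 6, every inlier of $U$ thus has $a\le r+2l^*<\nu_z$. Every outlier lies in $U$, and its value $a$ is a distance to other points, so it is at least $\nu_z$. Hence $Z=X_{out}$, and Fact 1 completes the proof. □

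## 6 Lower Bounds

Fix $k\ge3$, $z\ge1$, $n\ge8(k+z)$, $\alpha\ge1$, and $\epsilon\in(0,1)$. An algorithm may know all of these parameters. It *succeeds* if it returns $k$ inliers of diversity greater than $\epsilon l^*$.

**Theorem 4.** *Consider instances with $\nu_z>\alpha l^*$. A randomized algorithm that succeeds with probability at least $\frac23$ on every such instance in one of the following classes needs, in the worst case, the stated number of distance queries.*

1. *At most $b$ borderline outliers, for $0\le b\le z$: $\Omega((k+b)n+z^2)$.*
2. *Gap $\gamma=\epsilon l^*$: $\Omega(zn)$.*
3. *Assumption 3 with parameter $w$, for $1\le w\le z$: $\Omega(kn+z^2/w^2)$.*

*Proof.* We give three input distributions. By averaging, it suffices to consider a deterministic algorithm that succeeds with probability at least $\frac23$ over the distribution. By truncation, we may assume that it makes at most $Q$ queries and returns $k$ points on every input.

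Let $D=\alpha+3$. Each instance has colored *bulk* points and uncolored *remote* points. Two bulk points are at distance $\epsilon$ if they share a color, and at distance $1$ otherwise. Unless stated otherwise, a remote point is at distance $D$ from every other point. These distances form an ultrametric.

*A hidden color.* There are $z$ remote points. Give $k-1$ fixed bulk points the colors $1,\dots,k-1$. Color the other $N=n-z-k+1\ge7n/8$ bulk points independently and uniformly with these colors, and call the result $I_0$. The input $I_x$ is obtained by giving color $k$ to a uniformly random point $x$ among these $N$ points.

The remote points are the outliers, $l^*=1$, and Assumption 3 holds with $r=1$ for all $w\le z$. A successful output has $k$ different colors, so it contains $x$.

The runs on $I_0$ and $I_x$ can diverge only at a query between $x$ and a point of its original color. Condition on $x$ and on all other colors, which fixes the run on $I_x$. The first $\lfloor(k-1)/4\rfloor$ queries involving $x$ in this run meet its original color with probability at most $\frac14$. If they do not, and the runs still diverge, then $x$ occurs in more than $(k-1)/4$ queries of the run on $I_0$. At most $8Q/(k-1)$ points have this property, and $x$ is independent of $I_0$. If the runs agree, success requires $x$ to be in the output on $I_0$, which has probability at most $k/N\le\frac17$. Thus
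$$\frac23\le\frac14+\frac{8Q}{(k-1)N}+\frac17,$$
and $Q=\Omega(kn)$.

*A hidden group.* Let $w\le z/4$. There are $z+w+1$ remote points, and the bulk has a fixed coloring with exactly $k-1$ colors. Call this instance $I_0$. The input is obtained by choosing a uniformly random set $G$ of $w+1$ remote points and setting the distances inside $G$ to $\epsilon$. This is again an ultrametric, and the outliers are the remote points outside $G$.

Any $k\ge3$ inliers include two bulk points or two points of $G$. One point of each color together with one point of $G$ has diversity $1$. Hence $l^*=1$, and Assumption 3 holds with $r=1$. A successful output contains a remote point, and all its remote points lie in $G$.

Let $p=\frac{w+1}{z+w+1}\le\frac13$. Each query of the run on $I_0$ falls inside $G$ with probability at most $p^2$. The output of that run is successful with probability at most $p$. So $\frac23\le p+Qp^2$, and $Q=\Omega(z^2/w^2)$.

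*A hidden neighbor.* Let $1\le b\le z$. There are $z+1$ remote points, and the bulk has a fixed coloring with exactly $k-1$ colors. Place $z-b$ remote points at distance $2D$ from all other points, and let $Y$ be the other $b+1$ remote points. Call this ultrametric $I_0$. The input is obtained by choosing $y\in Y$ and a bulk point $x$ independently and uniformly, and lowering $dist(x,y)$ to $D-\epsilon$. In $I_0$, every triangle inequality on three distinct points has slack at least $\epsilon$, so the result is a metric.

Now $y$ is the only remote inlier, $\nu_{z+1}=D-\epsilon$, $\nu_z=D$, and $l^*=1$. Exactly $b$ outliers are borderline. A successful output contains $y$ and no other remote point. Comparing with the run on $I_0$ as before gives
$$\frac23\le\frac1{b+1}+\frac{Q}{(b+1)(n-z-1)},$$
so $Q=\Omega(bn)$.

The first two distributions prove (3), since $z^2/w^2=O(1)$ when $w>z/4$. They have no borderline outliers, so taking $w=1$ and adding the third distribution when $b\ge1$ proves (1). The third distribution with $b=z$ proves (2). □

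**Remark 3.** Part (1) matches Theorem 1, and part (3) matches Theorem 3 up to logarithmic factors. Part (2) shows that the term $\gamma$ in Theorem 2 is exact. Under Assumption 2, on instances with $\gamma\ge c\,l^*$, the complexity of $\frac12$-approximation is therefore $\Theta(kn+z^2)$ for $c\ge\frac12$ and $\Theta((k+z)n)$ for $0<c<\frac12$.

The last result shows that deterministic algorithms lose the improvement as soon as Assumption 2 fails, even when the gap is close to $l^*$.

**Theorem 5.** *Let $n-z$ be even. A deterministic algorithm that returns $k$ inliers on every instance with $\nu_z=l^*$ and $\nu_{z+1}=\epsilon l^*$ makes at least $zn/8$ queries in the worst case.*

*Proof.* Consider instances in which a perfect matching on $n-z$ points has distances $\epsilon$ and all other distances are $1$. The unmatched points are the outliers, $l^*=\nu_z=1$, and $\nu_{z+1}=\epsilon$.

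Answer every query with $1$. It suffices to show that, after fewer than $zn/8$ queries, any given point $x$ is an outlier in some consistent instance of this form. Fewer than $z$ points occur in at least $n/4$ queries. Choose a set of $z$ points containing them and $x$. On the other $n-z$ points, the graph of unqueried pairs has minimum degree at least $n-z-1-n/4\ge(n-z)/2$.

A graph on $N\ge3$ vertices with minimum degree at least $N/2$ has a Hamiltonian cycle (Dirac 1952). Since $n-z$ is even, our graph has a perfect matching, which defines the required instance. □

## 7 Conclusion & Future Work

Under the assumptions of Amagata (2023), for $k\ge3$ and $n\ge8(k+z)$, computing a $\frac12$-approximate set of inliers takes $\Theta((k+b)n+z^2)$ time. Only borderline outliers cost a scan of the data. The remaining term $z^2$ comes from small hidden groups of inliers, and it falls to $\tilde O(z^2/w^2)$ when every inlier has $w$ close neighbors.

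It remains open whether the logarithmic factors in Theorem 3 can be removed, whether $w$ must be known, and whether the term $\gamma/2$ in Corollary 2 is optimal for $q\ge2$. Our results are theoretical, and an experimental comparison with GREEDY is left for future work.
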